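# Adaptive local density estimation in tomography under anisotropic smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $f$ on $\mathbb R^d$ is estimated at a point from $n$ independent observations whose density is proportional to the Radon transform of $f$. Brenner Miguel and Steck proved an oracle inequality for spectral cut-offs on balls and found the adaptive rate over isotropic Sobolev classes. We prove an oracle inequality for cut-offs on ellipsoids and find the minimax rate over anisotropic Sobolev classes with unknown axes. If $\beta$ is the smallest of the directional smoothness indices $\beta_j$ and $\nu=\sum_j\beta/\beta_j$, the minimax squared risk is of order $n^{-r}$ with $r=(2\beta-\nu)/\big(2\beta+d-1+\frac{d-\nu}{2\beta+d}\big)$. For each fixed $\nu<d$, one estimator attains this rate for all $\beta$, all axes and all radii without any logarithmic loss, although that loss is unavoidable in the isotropic case $\nu=d$. For every finite family of classes we determine exactly which members incur the logarithm. We also find the rate for densities with bounded support, which has a different exponent.

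## 1. Introduction

Let $f$ be an unknown probability density on $\mathbb R^d$, $d\ge2$, and fix $x\in\mathbb R^d$. In the idealised model of positron emission tomography (PET), one observes independent pairs $(S_i,U_i)$, $i=1,\dots,n$, with density $\rho_d^{-1}\mathcal R[f]$ on $\mathbb S^{d-1}\times\mathbb R$. Here $\mathcal R$ is the Radon transform and $\rho_d=2\pi^{d/2}/\Gamma(d/2)$ is the area of the sphere. The target is $f(x)$ and the risk is the mean squared error.

Minimax theory for this model goes back to Johnstone and Silverman [12]. Cavalier [7] constructed an efficient pointwise estimator for densities with exponentially decreasing Fourier transform. In Gaussian noise, pointwise adaptation was studied by Cavalier [8] for the Radon transform, and with exact constants by Klemelä and Tsybakov [14] for the related Riesz transform.

The closest work is that of Brenner Miguel and Steck [3]. They select the radius of a spectral cut-off from the PET data and prove an oracle inequality. On isotropic Sobolev ellipsoids of order $\beta>d/2$ it gives the rate $(n/\log n)^{-(2\beta-d)/(2\beta+d-1)}$. They also show that the logarithm is necessary, in line with Lepski [15] and Brown and Low [4].

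Anisotropic smoothness has been treated in other models: in white noise [10, 13], in deconvolution [9], and, with unknown axes, in direct density estimation [1]. An unknown orientation typically costs a logarithm at a point, see Lepski and Rebelles [16] and Serdyukova [18]. Examples of adaptation without loss, and a general theory for Gaussian models, are due to Cai and Low [5, 6].

We extend the results of [3] from balls to ellipsoids, and from isotropic to anisotropic classes with unknown axes. The classes are indexed by $\theta=(\beta,\nu)$, where $\beta$ is the least directional smoothness and $\nu\in(1,d]$ is an effective dimension. The setting of [3] is $\nu=d$. Its rates are optimal and we recover them. Put

$$D(\theta):=2\beta+d-1+\frac{d-\nu}{2\beta+d},\qquad r(\theta):=\frac{2\beta-\nu}{D(\theta)}.\tag{1.1}$$

To our knowledge, the following results are new.

1. The minimax rate is $n^{-r(\theta)}$. For $\nu<d$ it is faster, by a power of $n$, than the rate that the oracle inequality of [3] gives on these classes. A fully data-driven estimator attains $(n/\log n)^{-r(\theta)}$ for all $\theta$.
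2. For each $\nu<d$, a single estimator attains $n^{-r(\theta)}$, **with no logarithm**, for all $\beta$, all axes and all radii. It also keeps the rates of [3] on all isotropic classes.
3. For every finite family of classes, an explicit criterion tells which of them incur the logarithm.
4. Under bounded support the last term of $D(\theta)$ disappears, and for $\nu<d$ the logarithm becomes part of the minimax rate.

The rest of this section introduces the estimator and bounds its variance. Section 2 contains the minimax theory and Section 3 the adaptive results. Section 4 compares the exponents, and the proofs are collected in Section 5.

**Radon transform.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathrm B_1$ for the closed unit ball, $|E|$ for the volume of a set $E$, and $\sigma$ for the surface measure on $\mathbb S^{d-1}$. The value $\mathcal R[g](s,u)$ is the integral of $g$ over the hyperplane $\{y:\langle y,s\rangle=u\}$. Thus $(S_1,U_1)$ has the law of $(S,\langle S,X\rangle)$, where $S$ is uniform on the sphere and independent of $X\sim f$.

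With $\mathcal F[g](t)=\int e^{i\langle t,y\rangle}g(y)\,dy$, the projection theorem [17] for integrable $g$ reads

$$\int_{\mathbb R}e^{izu}\mathcal R[g](s,u)\,du=\mathcal F[g](zs).\tag{1.2}$$

Let $g$ be real, smooth and compactly supported, and let $p\ge0$ be an even function on the sphere. Then (1.2), Plancherel's theorem and polar coordinates give

$$\iint p(s)\,\mathcal R[g](s,u)^2\,du\,d\sigma(s)=\frac1\pi\int p\Big(\frac t{\|t\|}\Big)\|t\|^{1-d}|\mathcal F[g](t)|^2dt.\tag{1.3}$$

When $\mathcal F[f]$ is integrable, $f$ denotes the continuous version. Positive constants $C,c$ may change from line to line. They never depend on $n$, and they are uniform over the class of densities under consideration.

**Estimation strategy.** The estimator of [3, 7] is the average of the $K_m(Z_i)$, where

$$Z_i:=\langle S_i,x\rangle-U_i,\qquad K_m(u):=\frac{\rho_d}{(2\pi)^d}\int_0^m z^{d-1}\cos(uz)\,dz .$$

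We let the cut-off depend on the direction. For a symmetric positive definite matrix $M$, the ellipsoid $\mathrm B_M:=M\mathrm B_1$ has radial function $m_M(s):=1/\|M^{-1}s\|\le\|M\|$. Define

$$\widehat f_M(x):=\frac1n\sum_{i=1}^nK_{m_M(S_i)}(Z_i).$$

By (1.2) and polar coordinates,

$$\mathbb E_f\widehat f_M(x)=(2\pi)^{-d}\int_{\mathrm B_M}e^{-i\langle t,x\rangle}\mathcal F[f](t)\,dt.\tag{1.4}$$

The estimator $\widehat f_{M\wedge M'}(x)$ is defined in the same way with $\min(m_M,m_{M'})$. It satisfies (1.4) with $\mathrm B_M\cap\mathrm B_{M'}$ as the domain of integration.

Integration by parts gives $|\int_0^1z^{d-1}\cos(uz)dz|\le\min(1/d,2/|u|)$. Since $\rho_d(2\pi)^{-d}\le1/5$, we get

$$|K_m(u)|\le\tfrac12G_m(u),\qquad G_m(u):=m^d(1+m^2u^2)^{-1/2}.\tag{1.5}$$

The envelope $G_m$ increases with $m$. Bias and variance are measured by

$$b(M):=(2\pi)^{-d}\int_{\mathrm B_M^c}|\mathcal F[f](t)|\,dt,\qquad v(M):=\mathbb E_f\,G^2_{m_M(S_1)}(Z_1).$$

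Let $\Delta(M,M'):=\max(\|M'^{-1}M\|,\|M^{-1}M'\|)$. This is the least $u$ such that $\mathrm B_M\subseteq u\mathrm B_{M'}$ and $\mathrm B_{M'}\subseteq u\mathrm B_M$. A family of matrices is called *separated* if $\Delta>2$ for any two distinct members.

**Proposition 1.1.** *Let $\mathcal F[f]\in\mathbb L^1(\mathbb R^d)$. Then $\mathbb E_f|\widehat f_M(x)-f(x)|^2\le b^2(M)+v(M)/n$, and the following bounds hold.*

*(i) $v(M)\le\pi\|\mathcal R[f]\|_\infty\|M\|^{d-1}\det M$.*

*(ii) Suppose that $\int\|t\|^{2\gamma}|\mathcal F[f](t)|^2dt\le L$ for some $\gamma>1/2$. Then*

$$v(M)\le Cv_\gamma(M),\qquad v_\gamma(M):=\|M\|^{d-1}\det M\,\Big(\frac{\|M\|^d}{\det M}\Big)^{1/(2\gamma+d)}.$$

*(iii) Under the assumption of (ii), let $M_1,\dots,M_k$ be separated, with a common norm and a common determinant. Then*

$$\min_{i\le k}v(M_i)\le Ck^{-c}\,v_\gamma(M_1).$$

*The constants $C,c>0$ depend only on $L,\gamma,d$.*

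The last factor of $v_\gamma(M)$ equals one for a ball. It appears because $f$ may concentrate near a hyperplane through $x$, which makes $\mathcal R[f]$ large in the directions where an elongated ellipsoid puts its weight. Part (iii) says that one density can be nearly least favourable for only boundedly many orientations. This is what will remove the logarithm.

## 2. Minimax theory

Let $\alpha\in(0,1]^d$ with $\alpha_1=1$, and let $Q$ be an orthogonal matrix. Put $w_\alpha(t):=1+\sum_j|t_j|^{2/\alpha_j}$ and

$$\mathcal W^\beta_{\alpha,Q}(L):=\Big\{f\text{ a density}:\ \int w_\alpha(Q^\top t)^\beta\,|\mathcal F[f](t)|^2dt\le L\Big\}.\tag{2.1}$$

This is the anisotropic Sobolev ellipsoid with smoothness $\beta_j=\beta/\alpha_j$ along the $j$th column of $Q$. Its effective dimension is $\nu=\sum_j\alpha_j$. For

$$\theta=(\beta,\nu)\in\Theta:=\{(\beta,\nu):1<\nu\le d,\ \beta>\nu/2\},$$

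let $\mathcal W^\theta(L)$ be the union of the classes (2.1) over all $Q$ and all $\alpha$ with sum $\nu$. For $\nu=d$ the weight is $(1+\|t\|^2)^\beta$, so this is the class of [3].

For $m\ge1$ set $M_{\alpha,Q}(m):=\sqrt d\,Q\,\mathrm{diag}(m^{\alpha_1},\dots,m^{\alpha_d})\,Q^\top$. For $f\in\mathcal W^\beta_{\alpha,Q}(L)$ and $M=M_{\alpha,Q}(m)$ we claim that

$$b^2(M)\le Cm^{\nu-2\beta},\qquad v(M)\le Cm^{\nu-2\beta+D(\theta)},\tag{2.2}$$

where $C=C(L,\theta,d)$ does not depend on $\alpha$ or $Q$.

Indeed, if $t\notin\mathrm B_M$, then $|(Q^\top t)_j|>m^{\alpha_j}$ for some $j$, and hence $w_\alpha(Q^\top t)>m^2$. Since $|\{w_\alpha\le y^2\}|\le2^dy^\nu$, a dyadic decomposition gives $\int_{\{w_\alpha>m^2\}}w_\alpha^{-\beta}\le Cm^{\nu-2\beta}$. The Cauchy–Schwarz inequality yields the first bound. Taking $m=1$ also shows that $\|\mathcal F[f]\|_{\mathbb L^1}\le C$. Finally, $\|t\|^2\le d\,w_\alpha(Q^\top t)$, so Proposition 1.1(ii) applies with $\gamma=\beta$ and gives the second bound.

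**Corollary 2.1** (Upper bound on the minimax risk). *Let $\theta\in\Theta$, $\sum_j\alpha_j=\nu$ and $M=M_{\alpha,Q}(n^{1/D(\theta)})$. Then*

$$\sup_{f\in\mathcal W^\beta_{\alpha,Q}(L)}\mathbb E_f|\widehat f_M(x)-f(x)|^2\le C(L,\theta,d)\,n^{-r(\theta)}.$$

The exponent cannot be improved, even when $\alpha$ and $Q$ are known.

**Theorem 2.2** (Lower bound on the minimax risk). *Let $\theta\in\Theta$, $\sum_j\alpha_j=\nu$ and $L>0$. There is $c=c(L,\beta,\alpha,d)>0$ such that, for all $Q$, all $n$ and every estimator $\widetilde f_n(x)$,*

$$\sup_{f\in\mathcal W^\beta_{\alpha,Q}(L)}\mathbb E_f|\widetilde f_n(x)-f(x)|^2\ge c\,n^{-r(\theta)}.$$

## 3. Data-driven method

Our selection rule has the form introduced by Goldenshluger and Lepski [10, 11]. The new part is the choice of thresholds. Let $n>d$ and put

$$V(M):=\frac{v(M)}n+\frac{\|M\|^{2d}\log^2n}{n^2}.$$

Define $\widehat V(M)$ in the same way, with $v(M)$ replaced by $n^{-1}\sum_iG^2_{m_M(S_i)}(Z_i)$.

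A *net* for a set $\mathcal S$ of matrices is a maximal separated subset of $\{2M:M\in\mathcal S\}$. By maximality, for every $M\in\mathcal S$ the net contains some $M'$ with $\mathrm B_M\subseteq\mathrm B_{M'}\subseteq4\mathrm B_M$. For this $M'$,

$$b(M')\le b(M),\qquad V(M')\le4^{2d}V(M).\tag{3.1}$$

We use two kinds of candidates.

*General candidates.* Let $\mathcal S_n$ be the set of symmetric matrices with all eigenvalues in $[1,n]$, and let $\mathcal N_n$ be a net for it. Fix $\chi\ge20d^2$ and set

$$\widehat T(M):=\big(\chi\widehat V(M)\log n\big)^{1/2},\qquad M\in\mathcal N_n.$$

*Candidates with smaller thresholds.* Choose a set $\Theta_0\subset\Theta$ on which no logarithmic loss is wanted. We allow two types.

- $\Theta_0$ is finite, possibly empty. Then $\Theta_n:=\Theta_0$.
- $\Theta_0$ is a *half-line* $\{(\beta,\nu):\beta>\nu/2\}$ with fixed $\nu\in(1,d)$. Then $\Theta_n:=\{(\nu/2+k/\log n,\ \nu):k\in\mathbb N,\ 1\le k\le\log^2n\}$.

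For $\theta\in\Theta_n$ put $m_\theta:=n^{1/D(\theta)}$ and $\varepsilon_\theta:=n^{-r(\theta)/2}$. Let $\mathcal N_\theta$ be a net for the set of all $M_{\alpha,Q}(m_\theta)$ with $\sum_j\alpha_j=\nu$. This set lies in $\mathcal S_n$, because $D(\theta)>2$. Order the values of $\widehat V$ on $\mathcal N_\theta$ as $\widehat V_{(1)}\ge\widehat V_{(2)}\ge\cdots$ and set

$$\widehat\Sigma_\theta:=\max_k\widehat V_{(k)}\log(ek),\qquad\widehat T(M):=\varepsilon_\theta+\widehat\Sigma_\theta/\varepsilon_\theta,\qquad M\in\mathcal N_\theta.$$

The weights $\log(ek)$ are those of the standard bound for a maximum of Gaussian variables with unequal variances, see for instance [19].

Let $\mathcal M_n$ be the disjoint union of $\mathcal N_n$ and the $\mathcal N_\theta$, $\theta\in\Theta_n$. It is finite by Lemma 5.3. Define

$$\widehat A(M):=\max_{M'\in\mathcal M_n}\Big(|\widehat f_{M'}(x)-\widehat f_{M\wedge M'}(x)|-\widehat T(M')\Big)_+,\qquad\widehat M:=\operatorname*{arg\,min}_{M\in\mathcal M_n}\big\{\widehat A(M)+\widehat T(M)\big\},$$

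with ties broken in a fixed order. For $\Theta_0=\emptyset$ the procedure uses no information about the smoothness of $f$.

**Theorem 3.1** (Data-driven choice of the ellipsoid). *Let $\Theta_0=\emptyset$. For every density with $\mathcal F[f]\in\mathbb L^1(\mathbb R^d)$,*

$$\mathbb E_f|\widehat f_{\widehat M}(x)-f(x)|^2\le\inf_{M\in\mathcal S_n}\Big\{10\,b^2(M)+C(d)\,\chi V(M)\log n\Big\}+\frac{C(d)}n.$$

Up to the constant in the variance term, this contains Theorem 3.1 of [3], and the remainder no longer depends on $f$. To see this, recall that the variance term of [3] is a multiple of $(1+\mu_m)m^{2d-1}\log(n)/n$, where $\mu_m=m\,\mathbb E_fK_1^2(mZ_1)$ and $m\le n^{1/(2d-1)}$. Given $X$, put $\varrho=m\|X-x\|$. The conditional probability of $\{|mZ_1|\le z\}$ is of order $\min(1,z/\varrho)$, and $K_1\ge c$ on $[-1,1]$. Hence

$$\mathbb E[G_1^2(mZ_1)\mid X]\le C\min(1,1/\varrho)\le C\,\mathbb E[K_1^2(mZ_1)\mid X],$$

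and so $V(mI)\le C(d)(1+\mu_m)m^{2d-1}/n$.

**Corollary 3.2.** *Let $\Theta_0=\emptyset$. For all $\theta\in\Theta$ and $L>0$,*

$$\sup_{f\in\mathcal W^\theta(L)}\mathbb E_f|\widehat f_{\widehat M}(x)-f(x)|^2\le C\,(n/\log n)^{-r(\theta)}.$$

We now determine when the logarithm can be dropped. Say that $\theta'=(\beta',\nu')$ *obstructs* $\theta=(\beta,\nu)$ if

$$r(\theta')>r(\theta)\quad\text{and}\quad\big(\beta'\le\beta\ \text{ or }\ \nu=d\big).$$

**Theorem 3.3** (Adaptation without loss). *Let $\Theta_0$ be finite or a half-line. Suppose that $\theta'\in\Theta$ obstructs no element of $\Theta_0$, and let $L>0$. Then, with $C=C(L,\theta',\Theta_0,\chi,d)$,*

$$\sup_{f\in\mathcal W^{\theta'}(L)}\mathbb E_f|\widehat f_{\widehat M}(x)-f(x)|^2\le\begin{cases}C\,n^{-r(\theta')},&\theta'\in\Theta_0,\\ C\,(n/\log n)^{-r(\theta')},&\theta'\notin\Theta_0.\end{cases}$$

*For the half-line with effective dimension $\nu$, the assumption on $\theta'$ holds exactly when $\nu'\ge\nu$. In particular, it holds on the whole half-line and for all isotropic classes.*

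The choice $\Theta_0=\{\theta\}$ shows that $n^{-r(\theta)}$ is also the minimax rate over the union $\mathcal W^\theta(L)$. The half-line shows that knowledge of the single number $\nu<d$ suffices to adapt to $\beta,\alpha,Q,L$ at no cost in the rate. By the next theorem, some such knowledge is needed.

**Theorem 3.4** (Lower bound for data-driven estimators). *Let $\theta'$ obstruct $\theta$, and let $L,L'>0$. Suppose that, for some $r^*>r(\theta)$,*

$$\sup_{f\in\mathcal W^{\theta'}(L')}\mathbb E_f|\widetilde f_n(x)-f(x)|^2=O(n^{-r^*}).$$

*Then*

$$\liminf_{n\to\infty}\ (n/\log n)^{r(\theta)}\sup_{f\in\mathcal W^\theta(L)}\mathbb E_f|\widetilde f_n(x)-f(x)|^2>0.$$

The case $\nu=\nu'=d$ corresponds to Theorem 3.4 of [3]. Theorems 2.2, 3.3 and 3.4 together settle the problem for finite families.

**Corollary 3.5.** *Let $\Theta_1\subset\Theta$ be finite, and let $\Theta_0$ consist of those of its elements that no element of $\Theta_1$ obstructs. Then $\widehat f_{\widehat M}(x)$ attains the rate $n^{-r(\theta)}$ for $\theta\in\Theta_0$ and $(n/\log n)^{-r(\theta)}$ for $\theta\in\Theta_1\setminus\Theta_0$. An estimator that is minimax up to factors $n^{o(1)}$ on all these classes cannot improve any of these rates. In particular, adaptation without loss is possible if and only if no element of $\Theta_1$ obstructs another.*

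For $\nu<d$, the least favourable densities in Theorem 2.2 spread out as $n$ grows, so a bounded support changes the answer. Let $\mathcal W^\theta_\circ(L)$ be the set of $f\in\mathcal W^\theta(L)$ supported in $\mathrm B_1$, and put

$$r_\circ(\theta):=\frac{2\beta-\nu}{2\beta+d-1}.$$

**Theorem 3.6** (Bounded support). *Let $\Theta_0=\emptyset$. For all $\theta\in\Theta$ and $L>0$,*

$$\sup_{f\in\mathcal W_\circ^\theta(L)}\mathbb E_f|\widehat f_{\widehat M}(x)-f(x)|^2\le C\,(n/\log n)^{-r_\circ(\theta)}.$$

*If $\nu<d$, $\|x\|<1$ and $L\ge L_0(\theta,d)$, then for large $n$ every estimator has maximal risk at least $c\,(n/\log n)^{-r_\circ(\theta)}$ over $\mathcal W_\circ^\theta(L)$.*

Thus the fully data-driven estimator attains the minimax rate, logarithm included, on all these anisotropic classes at once.

## 4. Numerical illustration

On $\mathcal W^\theta(L)$, a ball of radius $m$ has squared bias $O(m^{\nu-2\beta})$ and variance $O(m^{2d-1}/n)$. The oracle inequality of [3] therefore gives the exponent $(2\beta-\nu)/(2\beta-\nu+2d-1)$. The table compares it with the optimal exponents.

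| $d$ | $(\beta_1,\dots,\beta_d)$ | $\nu$ | balls [3] | $r(\theta)$ | $r_\circ(\theta)$ |
|---|---|---|---|---|---|
| 2 | $(2,2)$ | $2$ | $2/5$ | $2/5$ | $2/5$ |
| 2 | $(2,4)$ | $3/2$ | $5/11\approx0.455$ | $30/61\approx0.492$ | $1/2$ |
| 2 | $(1,4)$ | $5/4$ | $1/5$ | $4/17\approx0.235$ | $1/4$ |
| 3 | $(2,8,8)$ | $3/2$ | $1/3$ | $35/87\approx0.402$ | $5/12\approx0.417$ |

These values come from the formulas, and no simulation was run. The nets have polynomial size in $n$. We have not tried to minimise their size or the constant $\chi$.

## 5. Appendix

### 5.1. Useful inequalities

The first lemma is a special case of Theorem 2.10 in [2].

**Lemma 5.1** (Bernstein inequality). *Let $Y_1,\dots,Y_n$ be i.i.d. with $|Y_1|\le a$ and $\mathbb EY_1^2\le v$. Then, for $y>0$,*

$$\mathbb P\Big(\Big|\frac1n\sum_iY_i-\mathbb EY_1\Big|>\sqrt{2vy/n}+ay/n\Big)\le2e^{-y}.$$

The second is a form of the constrained risk inequality of [4].

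**Lemma 5.2.** *Let $f_0$ and $f_k=f_0+g_k$, $k=1,\dots,N$, be densities with $g_k(x)=\eta>0$. Assume that $\mathcal R[g_k]$ vanishes wherever $\mathcal R[f_0]$ does. Put*

$$c_{kl}:=\frac1{\rho_d}\iint\frac{\mathcal R[g_k]\mathcal R[g_l]}{\mathcal R[f_0]}\,du\,d\sigma,\qquad\mathcal E:=\frac1{N^2}\sum_{k,l}e^{n|c_{kl}|}.$$

*If an estimator has mean squared error $\mathrm{MSE}_k$ under $f_k$, then*

$$\eta\le\max_{k\ge1}\mathrm{MSE}_k^{1/2}+(\mathcal E\,\mathrm{MSE}_0)^{1/2}.$$

*Proof.* Let $\mathbb P_k$ be the law of the sample under $f_k$, and let $\bar{\mathbb P}=N^{-1}\sum_{k\ge1}\mathbb P_k$. Since each $\mathcal R[g_k]$ integrates to zero,

$$\mathbb E_0(d\bar{\mathbb P}/d\mathbb P_0)^2=N^{-2}\sum_{k,l}(1+c_{kl})^n\le\mathcal E.$$

Integrate $\eta\le|\widetilde f_n(x)-f_0(x)-\eta|+|\widetilde f_n(x)-f_0(x)|$ with respect to $\bar{\mathbb P}$, and apply the Cauchy–Schwarz inequality to each term. ∎

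**Lemma 5.3.** *For any $M$ and $u\ge1$, a separated family has at most $(3u^2)^{d^2}$ members $M'$ with $\Delta(M,M')\le u$. In particular, each net of Section 3 has at most $(12n^2)^{d^2}$ elements.*

*Proof.* For such a member, the matrix $A'=M'^{-1}M$ and its inverse have norm at most $u$. Suppose that $\|A'-A''\|\le1/u$ for two members. Then $\|A''\tau\|\le2\|A'\tau\|$ and $\|A'\tau\|\le2\|A''\tau\|$ for all $\tau$. Hence $\Delta(M',M'')\le2$, and the two members coincide.

The balls of radius $1/(2u)$ around the matrices $A'$ are therefore disjoint. They lie in a ball of radius $u+1/(2u)$ in a space of dimension $d^2$, and comparing volumes gives the bound. For the nets take $M=I$ and $u=2n$. ∎

### 5.2. Proof of Section 1

**Proof of Proposition 1.1.** The risk bound follows from (1.4) and (1.5). Part (i) follows from $\int G_m^2(u)du=\pi m^{2d-1}$, from $m_M\le\|M\|$, and from $\int m_M^d\,d\sigma=d|\mathrm B_M|=\rho_d\det M$. We prove (ii) and (iii) in three steps.

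*Step 1: rescaling.* We use $(1+u^2)^{-1}=\int_0^\infty e^{-z}\cos(zu)dz$ and (1.2). For $m=m_M(s)$ they give

$$\mathbb E_f[G_m^2(Z_1)\mid S_1=s]\le m^{2d}\int_0^\infty|\mathcal F[f](zms)|\,dz=m^{2d-1}\int_0^\infty|\mathcal F[f](zs)|\,dz.$$

Moreover, $m^{2d-1}\le\|M\|^dz^{d-1}\|M^{-1}zs\|^{1-d}$. Integration over $s$ yields

$$v(M)\le\rho_d^{-1}\|M\|^d\int\|M^{-1}t\|^{1-d}|\mathcal F[f](t)|\,dt.$$

Let $\Lambda:=(\|M\|^{2\gamma}\det M)^{-1/(2\gamma+d)}M$, so that $\|\Lambda\|^{2\gamma}\det\Lambda=1$. The substitution $t=\Lambda\tau$ gives

$$v(M)\le\rho_d^{-1}v_\gamma(M)J(M),\qquad J(M):=\int\|\tau\|^{1-d}F(\tau)\,d\tau,\qquad F(\tau):=|\mathcal F[f](\Lambda\tau)|.\tag{5.1}$$

Since $f$ is a density, $F\le1$. Put $\Phi(t):=\|t\|^\gamma|\mathcal F[f](t)|$, so that $\|\Phi\|_{\mathbb L^2}^2\le L$. Let $\tau_1$ be the coordinate of $\tau$ along a leading unit eigenvector of $\Lambda$. Then $\|\Lambda\tau\|\ge\|\Lambda\||\tau_1|$, and therefore

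$$|\tau_1|^\gamma F(\tau)\le(\det\Lambda)^{1/2}\Phi(\Lambda\tau),\qquad\int|\tau_1|^{2\gamma}F^2\,d\tau\le L.\tag{5.2}$$

*Step 2: truncation.* Fix $R\ge1$. Let $E:=R\mathrm B_\Lambda$ and $h_M:=|E|^{-1/2}\mathbf 1_E$, a unit vector in $\mathbb L^2(\mathbb R^d)$. We split $J(M)$ into three parts.

The region $\|\tau\|\le1/R$ contributes at most $\rho_d/R$.

Next consider a shell $\varrho<\|\tau\|\le2\varrho$. Use $F\le1$ where $|\tau_1|\le\ell$, and use the Cauchy–Schwarz inequality with (5.2) elsewhere. As $\gamma>1/2$, the shell contributes at most

$$C\varrho^{1-d}\big(\ell\varrho^{d-1}+\varrho^{(d-1)/2}\ell^{1/2-\gamma}\big).$$

For $\ell=\varrho^{-(d-1)/(2\gamma+1)}$ this equals $2C\ell$. Summing over $\varrho=R,2R,4R,\dots$, we find that the region $\|\tau\|>R$ contributes at most $CR^{-(d-1)/(2\gamma+1)}$.

In the remaining region $1/R<\|\tau\|\le R$, the weight $\|\tau\|^{1-d}$ is at most $R^{d-1}$. The part where $|\tau_1|\le R^{1-2d}$ contributes at most $C/R$. By (5.2), the rest contributes at most

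$$R^{d-1+(2d-1)\gamma}\int_{\|\tau\|\le R}|\tau_1|^\gamma F\,d\tau\le R^{d-1+(2d-1)\gamma}\,|R\mathrm B_1|^{1/2}\langle\Phi,h_M\rangle.$$

Hence there are $a_1,a_2>0$, depending only on $\gamma$ and $d$, such that

$$J(M)\le C\big(R^{-a_1}+R^{a_2}\langle\Phi,h_M\rangle\big).\tag{5.3}$$

Taking $R=1$ proves (ii).

*Step 3: almost orthogonality.* The matrices $M_i$ share their norm and determinant. They are therefore rescaled by the same factor in Step 1, and

$$\langle h_{M_i},h_{M_j}\rangle=\frac{|\mathrm B_{M_i}\cap\mathrm B_{M_j}|}{|\mathrm B_{M_i}|}=\frac{|\{\tau\in\mathrm B_1:\|M_j^{-1}M_i\tau\|\le1\}|}{|\mathrm B_1|}.$$

The last set lies in a slab of half-width $1/\|M_j^{-1}M_i\|$. By symmetry in $i$ and $j$, the inner product is at most $C/\Delta(M_i,M_j)$.

Split the pairs $(i,j)$ according to whether $\Delta(M_i,M_j)\le u$, where $u=k^{1/(2d^2+1)}$. Lemma 5.3 gives

$$\Big\|\frac1k\sum_ih_{M_i}\Big\|_{\mathbb L^2}^2\le\frac{(3u^2)^{d^2}}k+\frac Cu\le Ck^{-2a_3},\qquad a_3:=\frac1{4d^2+2}.$$

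Averaging (5.3) over $i$, we get $\min_iJ(M_i)\le C(R^{-a_1}+R^{a_2}k^{-a_3})$. The choice $R=k^{a_3/(a_1+a_2)}$, together with (5.1), proves (iii). ∎

### 5.3. Proofs of Section 2

**Proof of Theorem 2.2.** The model is equivariant under rigid motions, so we take $x=0$ and $Q=I$. For $m,R\ge1$ put

$$H:=\mathrm{diag}(m^{-\alpha_1},\dots,m^{-\alpha_d}),\qquad\kappa:=\frac{2\beta+\nu}{2\beta+d}\in(0,1],\qquad\lambda:=Rm^\kappa.$$

Note that $D(\theta)=2\beta+d-\kappa$. Let $\varphi_A$ denote the centred normal density with covariance $A^2$. Fix a real smooth function $\phi$ supported in $\mathrm B_1$ such that $\psi:=\partial_1^d\phi$ satisfies $\psi(0)=1$. For $\delta>0$ define

$$f_0:=\tfrac12(\varphi_{RI}+\varphi_{\lambda H}),\qquad g(y):=\delta m^{\nu/2-\beta}\psi(H^{-1}y),\qquad f_1:=f_0+g.$$

The first component of $f_0$ keeps $f_1$ nonnegative. The second raises the noise level on the hyperplanes that carry information about $g$.

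**Lemma 5.4.** *The following statements hold with $C$ independent of $m,R,\delta$.*

*(i) There is $\delta_0(R)>0$ such that $f_1$ is a density for all $\delta\le\delta_0(R)$ and all $m\ge1$.*

*(ii) The integral in (2.1) is at most $CR^{-d}$ for $f_0$ and at most $C\delta^2$ for $g$.*

*(iii) In the notation of Lemma 5.2, $c_{11}\le CR\delta^2m^{-D(\theta)}$.*

Choose $R$ large and then $\delta$ small, so that $f_0,f_1\in\mathcal W^\beta_{\alpha,I}(L)$ for all $m\ge1$. Take $m=n^{1/D(\theta)}$. Lemma 5.2 applies with $N=1$, $\eta=\delta n^{-r(\theta)/2}$ and $\mathcal E\le e^{CR\delta^2}$, and it gives the claim. ∎

**Proof of Lemma 5.4.** (i) The function $g$ has integral zero, is supported in $\mathrm B_1$, and is bounded by $\delta\|\psi\|_\infty$. On $\mathrm B_1$ we have $f_0\ge\frac12(2\pi R^2)^{-d/2}e^{-1/2}$.

(ii) Since $\lambda\ge m^\kappa\ge1$ and $\alpha_j\le1$, we have $w_\alpha(H^{-1}\tau/\lambda)\le m^{2-2\kappa}w_\alpha(\tau)$. Substituting $\tau=\lambda Ht$, we obtain

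$$\int w_\alpha^\beta|\mathcal F[\varphi_{\lambda H}]|^2\le R^{-d}m^{\nu-\kappa d+2\beta(1-\kappa)}\int w_\alpha(\tau)^\beta e^{-\|\tau\|^2}d\tau=CR^{-d},\tag{5.4}$$

because the exponent of $m$ vanishes. The same bound for $\varphi_{RI}$ follows from $w_\alpha(\tau/R)\le w_\alpha(\tau)$. For $g$, the substitution $\tau=Ht$ gives

$$|\mathcal F[g](t)|^2\,dt=\delta^2m^{-2\beta}|\tau_1|^{2d}|\mathcal F[\phi](\tau)|^2\,d\tau,\qquad\|t\|\ge m|\tau_1|.\tag{5.5}$$

As $w_\alpha(t)\le m^2w_\alpha(\tau)$ and $\mathcal F[\phi]$ is a Schwartz function, the bound $C\delta^2$ follows.

(iii) The function $\mathcal R[g](s,\cdot)$ vanishes outside the interval $|u|\le\|Hs\|$. The function $\mathcal R[\varphi_{\lambda H}](s,\cdot)$ is the centred normal density with standard deviation $\lambda\|Hs\|$. Hence $\mathcal R[f_0]\ge c/(\lambda\|Hs\|)$ on that interval. By (1.3) with $p(s)=\|Hs\|$ and by (5.5),

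$$c_{11}\le C\lambda\int\|Ht\|\,\|t\|^{-d}|\mathcal F[g](t)|^2dt\le C\lambda\delta^2m^{-2\beta-d}\int\|\tau\||\tau_1|^d|\mathcal F[\phi](\tau)|^2d\tau.$$

The right-hand side is $CR\delta^2m^{-D(\theta)}$. ∎

### 5.4. Proofs of Section 3

Let $T$ and $\Sigma_\theta$ be defined like $\widehat T$ and $\widehat\Sigma_\theta$, with $V$ in place of $\widehat V$. We omit the argument $x$ of the estimators.

**Proof of Theorem 3.1.** All upper bounds of Section 3 rest on one lemma.

**Lemma 5.5.** *Let $\mathcal F[f]\in\mathbb L^1(\mathbb R^d)$ and $q\ge2$. For every $M\in\mathcal M_n$,*

$$\mathbb E_f|\widehat f_{\widehat M}-f(x)|^2\le10\,b^2(M)+C\Big(T^2(M)+\Pi_q+\frac1n\Big),\qquad\Pi_q:=\sum_{\theta\in\Theta_n}\varepsilon_\theta^2\min\big(1,\Sigma_\theta/\varepsilon_\theta^2\big)^q,$$

*where $C=C(d,q,\Theta_0)$.*

For $\Theta_0=\emptyset$ we have $\Pi_q=0$ and $T^2(M)=\chi V(M)\log n$. By (3.1), the bound passes from $\mathcal N_n$ to $\mathcal S_n$. ∎

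**Proof of Lemma 5.5.** Fix $M$ and put $\xi:=\widehat f_M-\mathbb E_f\widehat f_M$. For $M'\in\mathcal M_n$, let $\zeta_{M'}$ be $\widehat f_{M'}-\widehat f_{M\wedge M'}$ minus its mean. Set

$$W:=\max_{M'\in\mathcal M_n}\big(|\zeta_{M'}|-\widehat T(M')\big)_+.$$

*Step 1: a pathwise bound.* By (1.4), the mean of $\widehat f_{M'}-\widehat f_{M\wedge M'}$ is an integral over $\mathrm B_{M'}\setminus\mathrm B_M$, so its modulus is at most $b(M)$. Hence $\widehat A(M)\le b(M)+W$. Passing through $\widehat f_{M\wedge\widehat M}$ and using the definition of $\widehat M$, we get

$$|\widehat f_{\widehat M}-\widehat f_M|\le\widehat A(M)+\widehat T(\widehat M)+\widehat A(\widehat M)+\widehat T(M)\le2\big(b(M)+W+\widehat T(M)\big).$$

By (1.5), the left-hand side is also at most $(2n)^d$. For any event $\Omega$ it follows that

$$|\widehat f_{\widehat M}-f(x)|\le3b(M)+|\xi|+2\big(\widehat T(M)+W\big)\mathbf 1_\Omega+(2n)^d\mathbf 1_{\Omega^c}.\tag{5.6}$$

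*Step 2: the good event.* Let $\Omega$ be the event that, for all $M'\in\mathcal M_n$,

$$|\widehat V(M')-V(M')|\le\tfrac12V(M')\qquad\text{and}\qquad\zeta_{M'}^2\le3V(M')\log^2n.$$

Write $a=\|M'\|^d$ and $v=v(M')$. The variables $G^2_{m_{M'}(S_i)}(Z_i)$ are bounded by $a^2$ and have second moment at most $a^2v$. For $y=\frac14\log^2n$,

$$\sqrt{2a^2vy/n}+a^2y/n\le v/2+2a^2y/n=nV(M')/2.$$

By Lemma 5.1, the first condition fails for $M'$ with probability at most $2\exp(-\frac14\log^2n)$.

By (1.5) and the monotonicity of $G_m$, the summands of $\widehat f_{M'}-\widehat f_{M\wedge M'}$ are bounded in modulus by $G_{m_{M'}(S_i)}(Z_i)\le a$. For $y\le\log^2n$ we have $\sqrt{2vy/n}+ay/n\le(3yV(M'))^{1/2}$. For these $y$, Lemma 5.1 gives $\mathbb P_f(\zeta_{M'}^2>3yV(M'))\le2e^{-y}$. For larger $y$ this event is disjoint from $\Omega$. Thus

$$\mathbb P_f\big(\Omega\cap\{\zeta_{M'}^2>3yV(M')\}\big)\le2e^{-y}\qquad\text{for all }y>0,\tag{5.7}$$

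and $\mathbb P_f(\Omega^c)\le4\,\#\mathcal M_n\exp(-\frac14\log^2n)$. By Lemma 5.3, $\#\mathcal M_n$ grows polynomially. Therefore $(2n)^{2d}\mathbb P_f(\Omega^c)\le C/n$.

On $\Omega$ we have $\widehat T(M)\le\frac32T(M)$. Also $\mathbb E_f\xi^2\le V(M)\le T^2(M)$. For $M\in\mathcal N_\theta$, the last inequality follows from $V(M)\le\Sigma_\theta\le T^2(M)$. It remains to bound $\mathbb E_fW^2\mathbf 1_\Omega$, and we treat each net separately.

*Step 3: the net $\mathcal N_n$.* On $\Omega$ we have $\widehat T^2(M')\ge\frac\chi2V(M')\log n$, and always $|\zeta_{M'}|\le2(2n)^d$. By (5.7), this net contributes at most

$$(12n^2)^{d^2}\cdot4(2n)^{2d}\cdot2n^{-\chi/6}\le C/n,$$

since $\chi/6\ge2d^2+2d+1$.

*Step 4: the net $\mathcal N_\theta$.* Put $Y:=\mathbf 1_\Omega\max_{M'\in\mathcal N_\theta}|\zeta_{M'}|$. For the member with the $k$th largest value of $V$, apply (5.7) with $y=z\log(ek)$. For $z\ge2$ this gives

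$$\mathbb P_f(Y^2>3z\Sigma_\theta)\le2\sum_{k\ge1}(ek)^{-z}\le4e^{-z}.$$

Hence $\mathbb E_fY^{2q}\le C_q\Sigma_\theta^q$. On $\Omega$, the threshold of this net is at least $t:=\varepsilon_\theta+\Sigma_\theta/(2\varepsilon_\theta)$. The net therefore contributes at most

$$\mathbb E_f(Y-t)_+^2\le t^{2-2q}\,\mathbb E_fY^{2q}\le C_q\,t^{2-2q}\Sigma_\theta^q.$$

Since $t\ge\varepsilon_\theta$, this is at most $C_q\varepsilon_\theta^2(\Sigma_\theta/\varepsilon_\theta^2)^q$. The same inequality with $q=2$ and $t\ge\Sigma_\theta/(2\varepsilon_\theta)$ gives the bound $4C_2\varepsilon_\theta^2$.

Altogether $\mathbb E_fW^2\mathbf 1_\Omega\le C(\Pi_q+1/n)$. To conclude, square (5.6) and use $(3b+z)^2\le10b^2+10z^2$. ∎

**Proof of Corollary 3.2.** Let $1\le m\le n^{1/(d-1+\nu)}$. Then $M_{\alpha,Q}(m)\in\mathcal S_n$. Since $\nu>1$,

$$\frac{m^{2d}\log^3n}{n^2}\le C(d,\nu)\frac{m^d}n\le C(d,\nu)\frac{m^{d-1+\nu}}n.\tag{5.8}$$

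This controls the second term of $V$. All values of $m$ used in the upper bounds below lie in this range, because $D(\theta)\ge2\beta+d-1>d-1+\nu$.

For $f\in\mathcal W^\beta_{\alpha,Q}(L)$, apply Theorem 3.1 with $M_{\alpha,Q}(m)$ and $m=(n/\log n)^{1/D(\theta)}$. The claim follows from (2.2) and (5.8). ∎

**Proof of Theorem 3.3.** Let $f\in\mathcal W^{\beta'}_{\alpha,Q}(L)$ with $\sum_j\alpha_j=\nu'$. Since $|\widehat f_{\widehat M}|\le(2n)^d$ and $f(x)\le C$, we may assume that $n$ is large.

*Step 1: the size of $\Sigma_\theta$.* Let $\theta=(\beta,\nu)\in\Theta_n$. All members of $\mathcal N_\theta$ have norm $2\sqrt d\,m_\theta$ and determinant $(2\sqrt d)^dm_\theta^\nu$. Apply Proposition 1.1(iii), with $\gamma=\beta'$, to the $k$ members with the largest $v$. It shows that the $k$th largest value of $v$ is at most

$$Ck^{-c}\,m_\theta^{\,d-1+\nu+(d-\nu)/(2\beta'+d)}.$$

The factor $k^{-c}$ absorbs the weight $\log(ek)$. For the second term of $V$, use $\log(ek)\le C\log n$ and (5.8). Hence

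$$\Sigma_\theta\le Cn^{-1}m_\theta^{\,d-1+\nu+(d-\nu)/(2\beta'+d)},\qquad\text{while}\qquad\varepsilon_\theta^2=n^{-1}m_\theta^{\,d-1+\nu+(d-\nu)/(2\beta+d)}.$$

Uniformly in $\theta\in\Theta_n$, we obtain

$$\frac{\Sigma_\theta}{\varepsilon_\theta^2}\le Cn^{-\omega(\theta)},\qquad\omega(\theta):=\frac{2(d-\nu)(\beta'-\beta)}{D(\theta)(2\beta+d)(2\beta'+d)}.\tag{5.9}$$

Consequently $\Pi_q\le C\sum_{\theta\in\Theta_n}n^{-r(\theta)-q\,\omega(\theta)_+}$. We show next that $\Pi_q\le Cn^{-r(\theta')}$ for a suitable $q$. The estimator itself does not depend on $q$.

*Step 2: finite $\Theta_0$.* No $\theta\in\Theta_0$ is obstructed by $\theta'$. So each $\theta\in\Theta_0$ satisfies $r(\theta)\ge r(\theta')$ or $\omega(\theta)>0$, and any sufficiently large $q$ will do.

*Step 3: the half-line.* On $\Theta$ we have $0<r<1$, $D>2$ and $0<\partial_\beta D\le2$. Hence

$$\partial_\beta r=\frac{2-r\,\partial_\beta D}{D}\in(0,1),\qquad\partial_\nu r=\frac1D\Big(\frac r{2\beta+d}-1\Big)<0.$$

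Suppose that $\nu'<\nu$. If $\beta'>\nu/2$, then $\theta'$ obstructs $(\beta',\nu)$. Otherwise it obstructs $(\beta,\nu)$ for $\beta$ close to $\nu/2$.

Suppose now that $\nu'\ge\nu$. Then $(\beta',\nu)\in\Theta_0$ and $\bar r:=r(\beta',\nu)\ge r(\theta')$. Since $r(\beta,\nu)\ge\bar r$ for $\beta\ge\beta'$, no element of the half-line is obstructed. This proves the last assertion of the theorem.

For $\nu'\ge\nu$, we split the sum bounding $\Pi_q$ into three ranges.

- For $\beta<\beta'$, we have $r(\theta)\ge\bar r-(\beta'-\beta)$. Also $\omega(\theta)\ge c(\beta'-\beta)$, because $\nu<d$. If $q\ge2/c$, the term is at most $n^{-\bar r-(\beta'-\beta)}$.
- For $\beta'\le\beta\le\beta'+1$, the term is at most $n^{-\bar r-c'(\beta-\beta')}$ for some $c'>0$.
- For $\beta>\beta'+1$, the terms add up to at most $n^{-r(\beta'+1,\nu)}\log^2n$.

The grid has mesh $1/\log n$, so the first two ranges give geometric series with ratios $e^{-1}$ and $e^{-c'}$. Thus $\Pi_q\le Cn^{-\bar r}\le Cn^{-r(\theta')}$.

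*Step 4: the choice of $M$ in Lemma 5.5.* If $\theta'\notin\Theta_0$, take the member of $\mathcal N_n$ that (3.1) assigns to the matrix used in the proof of Corollary 3.2. Then $b^2(M)+T^2(M)\le C(n/\log n)^{-r(\theta')}$.

If $\theta'\in\Theta_0$, there is $\theta=(\beta,\nu')\in\Theta_n$ with $\beta'-1/\log n<\beta\le\beta'$. In the finite case we take $\theta=\theta'$. Let $M\in\mathcal N_\theta$ be the member assigned to $M_{\alpha,Q}(m_\theta)$. By (2.2) and (3.1),

$$b^2(M)\le Cm_\theta^{\nu'-2\beta'}\le C\varepsilon_\theta^2.$$

Since $\omega(\theta)\ge0$, (5.9) gives $T(M)\le C\varepsilon_\theta$. Finally $\varepsilon_\theta^2\le e\,n^{-r(\theta')}$, because $\partial_\beta r<1$. Lemma 5.5 completes the proof. ∎

**Proof of Theorem 3.4.** We use the construction of Section 5.3 with

$$\alpha=(1,a,\dots,a),\qquad a:=1-\frac{d-\nu}{d-1}\le1-\frac{d-\nu}{2\beta+d}=\kappa.$$

Fix any $\alpha'\in(0,1]^d$ with $\alpha_1'=1$ and sum $\nu'$. The first diagonal entry of $H^{-1}/\lambda$ is at most $m^{1-\kappa}$, and the others are at most $1$. Hence $w_{\alpha'}(H^{-1}\tau/\lambda)\le m^{2-2\kappa}w_{\alpha'}(\tau)$. As in (5.4),

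$$\int w_{\alpha'}^{\beta'}|\mathcal F[\varphi_{\lambda H}]|^2\le CR^{-d}m^{2(\beta'-\beta)(1-\kappa)}\le CR^{-d}.$$

The last step uses the obstruction: either $\beta'\le\beta$, or $\nu=d$ and then $\kappa=1$. The bound $CR^{-d}$ also holds for $\varphi_{RI}$. For large $R$ and small $\delta$ we thus have $f_0\in\mathcal W^{\theta'}(L')$ and $f_1\in\mathcal W^\theta(L)$ for all $m\ge1$.

Take $m=(n/\log n)^{1/D(\theta)}$. In Lemma 5.2 we then have $\eta=\delta(n/\log n)^{-r(\theta)/2}$ and $\mathcal E\le n^{CR\delta^2}$. Decrease $\delta$ until $CR\delta^2<r^*-r(\theta)$. Then $\mathcal E\,\mathrm{MSE}_0=o(\eta^2)$, and so $\mathrm{MSE}_1\ge(1-o(1))\eta^2$. ∎

**Proof of Theorem 3.6.** Put $m=(n/\log n)^{1/(2\beta+d-1)}$. Members of $\mathcal W_\circ^\theta(L)$ are uniformly bounded and supported in $\mathrm B_1$, so $\|\mathcal R[f]\|_\infty\le C$. Proposition 1.1(i) gives $v(M_{\alpha,Q}(m))\le Cm^{d-1+\nu}$. The upper bound now follows from Theorem 3.1, the bias bound in (2.2), and (5.8).

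For the lower bound we average over rotations, as is done for direct observations in [16]. Let $f_0$ be a fixed smooth density that is supported in $\mathrm B_1$ and positive in its interior. Translate so that $x=0$. Then $f_0\ge c$ near $0$, and $\mathcal R[f_0](s,u)\ge c$ for all $s$ and all small $|u|$.

Take $\alpha=(1,a,\dots,a)$ as in the previous proof. Now $0<a<1$. Let $g$ be as in Section 5.3, with $\delta\le1$. Put $N:=\lfloor m^{(1-a)/2}\rfloor$. For $k=1,\dots,N$, let $Q_k$ be the rotation by $k\pi/N$ in the first two coordinates, and set $g_k:=g(Q_k^\top\cdot)$.

The supports and the sup norms of the $g_k$ shrink to zero. The integral in (2.1) is bounded for $f_0$, uniformly in $Q$. Together with Lemma 5.4(ii), this shows that $f_0+g_k$ belongs to the class for $L\ge L_0$ and large $n$.

By (1.3) and (5.5),

$$\iint\mathcal R[g_k]^2\,du\,d\sigma\le\delta^2m^{-(2\beta+d-1)}\int|\tau_1|^{d+1}|\mathcal F[\phi](\tau)|^2d\tau\le C\delta^2\frac{\log n}n.$$

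Let $\Gamma_k$ be the set of directions at an angle less than $\pi/(2N)$ from the line spanned by the first column of $Q_k$. These sets are disjoint. Suppose that $t/\|t\|\notin\Gamma_k$, and write $Q_k^\top t=(t_1,t')$. Then $|t_1|\le N\|t'\|$, so $\tau=HQ_k^\top t$ satisfies

$$|\tau_1|\le Nm^{a-1}\|\tau\|\le\|\tau\|/N.$$

The part of the above integral over $s\notin\Gamma_k$ is therefore at most $C\delta^2\log(n)/(nN)$.

For $k\ne l$, every direction lies outside $\Gamma_k$ or outside $\Gamma_l$. The Cauchy–Schwarz inequality gives

$$n\,c_{kk}\le C\delta^2\log n,\qquad n|c_{kl}|\le CN^{-1/2}\log n\quad(k\ne l).$$

Hence $\mathcal E\le N^{-1}n^{C\delta^2}+\exp(CN^{-1/2}\log n)$. Since $N$ grows at least like a power of $n$, this is bounded for small $\delta$. Lemma 5.2 with $\eta=\delta(n/\log n)^{-r_\circ(\theta)/2}$ proves the lower bound. ∎

## References

[1] S. Ammous, J. Dedecker and C. Duval. Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences. arXiv:2305.13572, 2023.

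[2] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] S. Brenner Miguel and J. Steck. Adaptive local density estimation in tomography. arXiv:2306.15640, 2023.

[4] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 1996.

[5] T. T. Cai and M. G. Low. A note on nonparametric estimation of linear functionals. *Ann. Statist.* 31, 2003.

[6] T. T. Cai and M. G. Low. On adaptive estimation of linear functionals. *Ann. Statist.* 33, 2005.

[7] L. Cavalier. Efficient estimation of a density in a problem of tomography. *Ann. Statist.* 28, 2000.

[8] L. Cavalier. On the problem of local adaptive estimation in tomography. *Bernoulli* 7, 2001.

[9] F. Comte and C. Lacour. Anisotropic adaptive kernel deconvolution. *Ann. Inst. Henri Poincaré Probab. Stat.* 49, 2013.

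[10] A. Goldenshluger and O. Lepski. Universal pointwise selection rule in multivariate function estimation. *Bernoulli* 14, 2008.

[11] A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39, 2011.

[12] I. M. Johnstone and B. W. Silverman. Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.* 18, 1990.

[13] G. Kerkyacharian, O. Lepski and D. Picard. Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields* 121, 2001.

[14] J. Klemelä and A. B. Tsybakov. Exact constants for pointwise adaptive estimation under the Riesz transform. *Probab. Theory Related Fields* 129, 2004.

[15] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1990.

[16] O. V. Lepski and G. Rebelles. Structural adaptation in the density model. arXiv:2002.10850, 2020.

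[17] F. Natterer. *The Mathematics of Computerized Tomography*. Teubner and Wiley, 1986.

[18] N. Serdyukova. Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208, 2026.

[19] R. van Handel. On the spectral norm of Gaussian random matrices. *Trans. Amer. Math. Soc.* 369, 2017.
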